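\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\bb[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ub}{\mathcal{U}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\Dd}{\mathrm{D}}
\newcommand{\w}{\mathrm{weak}^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{A Sharp Existence Criterion for Sampling in BV-Type Spaces}
\author{Claude}
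\date{Autonomous unpublished manuscript}

\begin{abstract}
Samples of a function of bounded variation (BV) are not $\w$-continuous, and a regularized inverse problem that involves them may have no solution. Guillemet and Unser proved that a spline solution exists if the other measurements are supported away from the sampling points. For higher-order BV spaces, they proved existence when there are no other measurements.

We replace these hypotheses with a condition that is necessary and sufficient, at every order, for the problem to be solvable for all data. For $M$ samples, it consists of at most $2M$ explicit convex-hull inclusions. We also show that, whenever a solution exists, the problems with knots kept at a distance from the sampling points become exact, and that their solutions are dense in norm in the solution set. In all cases, we find the optimal bound on the relative error of these problems. Lastly, we extend the criterion to infinitely many samples.
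\end{abstract}

\begin{keyword}
bounded variation, traces, existence of minimizers, representer theorems, splines.
\end{keyword}

\end{frontmatter}

\section{Introduction}
Total-variation regularization of finitely many linear measurements leads to spline solutions \cite{FJ,UFW}. The existence part of this theory rests on the $\w$ continuity of the measurements. This property fails for the one-sided limits $f\mapsto f^{\pm}(t)$, which are the natural point samples of a BV function. Along a minimizing sequence, a jump can slide toward a sampling point, and the sample then changes in the limit.

Guillemet and Unser \cite{GU} studied this difficulty for losses of the form
\begin{equation}\label{eq:loss}
\J(f)=E\big(S_{t_1}f,\ldots,S_{t_M}f,\langle\bm\nu,f\rangle\big)+\lambda\norm{f}.
\end{equation}
Here, the $N$th derivative of $f$ is a measure on a compact interval $\K$, the functionals $\bm\nu=(\nu_k)_{k=1}^{\tilde M}$ are $\w$-continuous, and
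\begin{equation}\label{eq:sample}
S_tf=\omega f^{(N-1),+}(t)+(1-\omega)f^{(N-1),-}(t),\qquad \omega\in[0,1].
\end{equation}
Their main result \cite[Theorem 3]{GU} concerns $N=1$ and assumes that the support of $\bm\nu$ contains no sampling point. It states that a spline solution exists, and it describes the $\w$ closure of the solution set. For $N\geq2$, they obtain existence when $\tilde M=0$ \cite[Theorem 7]{GU}. They also show by an example that some hypothesis is needed \cite[Proposition 7]{GU}. Our purpose is to find the exact one.

\subsection{Contributions}
Let $\bb v(x)$ be the response of $\bm\nu$ to the Green's function of $\Dd^N$ with a knot at $x$. Let $\K_\epsilon$ be $\K$ without the punctured $\epsilon$-neighborhoods of the sampling points. We prove the following results for every $N\geq1$.
\begin{itemize}
\item[(i)] \textbf{Necessary and Sufficient Condition.}
The loss \eqref{eq:loss} has a minimizer for all data if and only if the measurements are \emph{balanced} (Definition \ref{def:bal} and Theorem \ref{th:main}). This means that each $\bb v(t_m)$ is a convex combination of the values of $\bb v$ on each adjacent sampling cell, with a larger convex hull for the last cell. The hypotheses of \cite{GU} are the special case of a kernel $\bb v$ that is constant near each $t_m$. Such kernels form a meager set, whereas the balanced ones contain a dense open set. We also evaluate the criterion in closed form for nonnegative integrals and for Hermite--Birkhoff data.

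\item[(ii)] \textbf{Exact Description of the Solution Set.}
For fixed data and arbitrary $\bm\nu$, a minimizer exists if and only if the restriction of the knots to some $\K_\epsilon$ leaves the optimal value unchanged. The solution set is then \emph{equal} to the \emph{norm} closure of the union of the restricted solution sets. In \cite{GU}, it is only located between that union and its $\w$ closure. Neither (i) nor (ii) requires $E$ to be convex or coercive.

\item[(iii)] \textbf{Optimal Error Bound.}
Theorem \ref{th:kappa} gives the exact worst-case ratio between the restricted and the unrestricted optimal values. This yields a sharp rate for the convergence established in \cite[Theorems 4 and 7]{GU}.

\item[(iv)] \textbf{Infinitely Many Samples.}
Theorem \ref{th:measure} extends (i) to least squares with respect to a sampling measure, which may have both a diffuse part and infinitely many atoms.
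\end{itemize}

\subsection{Related Work}
\begin{itemize}
\item \textbf{Representer Theorems.}
For $\w$-continuous measurements, existence and sparsity are established in \cite{BC,FJ,UFW}. The principle of \cite{Boyer} describes the extreme points of a solution set without a continuity assumption, but does not decide whether this set is empty. The perturbation by which we count knots is the usual one in this literature.

\item \textbf{Problems with Traces.}
The closest work is \cite{GU}. From it we take the function spaces, the sets $\K_\epsilon$, and the use of Milman's theorem for the closure of the solution set. Brezis \cite{Brezis} showed that total-variation regression with point samples and an $L_2$ term may have no minimizer in $W^{1,1}$, and introduced a relaxed functional on BV. Rybka \cite{Rybka} studied the attainment of boundary traces in one-dimensional denoising. Our question is which measurement operators make relaxation unnecessary.

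\item \textbf{Best Approximation.}
It is classical that a quotient norm is always attained if and only if the image of the closed unit ball is closed \cite{Godini}; see \cite{Singer} for subspaces of finite codimension. We start from this principle and compute the relevant slices of that image. One of them is described through elementary vectors, in the sense of Rockafellar \cite{Rock}.
\end{itemize}

\section{Mathematical Background}

\subsection{Native Spaces as Spaces of Measures}
Fix $\K=[a,b]$ with $a<b$, and $N\geq1$. Adjoin $N$ isolated points to $\K$ to form the compact metric space $\Omega=\K\sqcup\{o_1,\ldots,o_N\}$, and set
\begin{equation}
\psi_x=\frac{(\cdot-x)_+^{N-1}}{(N-1)!}\quad(x\in\K),\qquad \psi_{o_n}=\frac{(\cdot-a)^{n-1}}{(n-1)!}.
\end{equation}
The space $\M_N(\K)$ consists of the functions on $\R$ whose $N$th distributional derivative is a finite measure on $\K$. Each of them has a unique representation
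\begin{equation}
f=\sum_{n=1}^Nc_n\psi_{o_n}+\int_\K\psi_x\dd(\Dd^Nf)(x)=\int_\Omega\psi_x\dd\mu_f(x),\qquad\mu_f\in\M(\Omega).
\end{equation}
We use the norm $\norm f=\norm{\bb c}_1+\norm{\Dd^Nf}_\M=\norm{\mu_f}_\M$, which is the one induced by the fundamental system of \cite[Theorems 2 and 6]{GU}. We identify $f$ with $\mu_f$ whenever convenient. For a compact set $\mathrm X\subset\K$, the subspace $\M_N(\mathrm X)$ is defined by $\supp(\Dd^Nf)\subset\mathrm X$.

The $\w$-continuous functionals of \cite{GU} are the maps $f\mapsto\int g\dd(\Dd^Nf)+\sum_n\alpha_n\langle\phi_n,f\rangle$. There, $g\in\C_0(\R)$ and the $\phi_n$ are test functions biorthogonal to a basis of the polynomials of degree less than $N$. These maps are exactly the functionals
\begin{equation}\label{eq:kernel}
\langle\nu,f\rangle=\int_\Omega v\dd\mu_f,\qquad v(x)=\langle\nu,\psi_x\rangle,\qquad v\in\C(\Omega).
\end{equation}
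Indeed, $x\mapsto\langle\phi_n,\psi_x\rangle$ is continuous. Conversely, one matches a given $v$ by choosing first the $\alpha_n$ and then $g$. The $\w$ topology is therefore that of $\M(\Omega)=\C(\Omega)^\star$.

\begin{Definition}
A function $f\in\M_N(\K)$ is an $r$-sparse spline if $\mu_f$ is supported on at most $r$ points. Equivalently, $f$ is a $\Dd^N$-spline for which $\norm{\bb c}_0$ plus the number of knots is at most $r$.
\end{Definition}

\subsection{Barycenters}
We write $\co$ for the convex hull, \emph{without} closure, $\pm X$ for $X\cup(-X)$, and $|\cdot|$ for the Euclidean norm. We shall use the following form of Richter's theorem.
\begin{Proposition}[\cite{BT,Richter}]\label{prop:richter}
If $\pi$ is a probability measure on a measurable space $X$ and $\Psi:X\to\R^d$ is bounded and measurable, then $\int\Psi\dd\pi\in\co\Psi(X)$.
\end{Proposition}

\section{Sampling}
The functional \eqref{eq:sample} has the form \eqref{eq:kernel}, but with a discontinuous kernel. For $t\in\K$,
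\begin{equation}\label{eq:h}
S_tf=\int_\Omega h_t\dd\mu_f,\qquad
h_t(x)=\begin{cases}1,&x\in[a,t[\ \text{ or }\ x=o_N,\\ \omega,&x=t,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Fix $M\geq1$ nodes $a\leq t_1<\cdots<t_M\leq b$, a weight $\omega\in[0,1]$, and $\tilde M\geq0$ functionals $\bm\nu$ with kernel $\bb v\in\C(\Omega)^{\tilde M}$. With $\bb h=(h_{t_m})_{m=1}^M$ and $\Phi=(\bb h,\bb v)$, the measurement operator is
\begin{equation}
\A f=\big(S_{t_1}f,\ldots,S_{t_M}f,\langle\bm\nu,f\rangle\big)=\int_\Omega\Phi\dd\mu_f.
\end{equation}
Let $Y$ be its range, and let $r=\dim Y\leq M+\tilde M$. Proposition \ref{prop:richter}, applied to $|\mu_f|/\norm f$ and to the product of $\Phi$ with the sign of $\mu_f$, gives
\begin{equation}\label{eq:U}
\Ub:=\{\A f:\norm f\leq1\}=\co(\pm\Phi(\Omega)).
\end{equation}
The quotient norm $\gamma(\bb z)=\inf\{\norm f:\A f=\bb z\}$ on $Y$ satisfies
\begin{equation}\label{eq:gamma}
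\{\gamma<1\}\subset\Ub\subset\{\gamma\leq1\}=\overline{\Ub}.
\end{equation}

To describe $\overline\Ub$, let $\bb s_j=(0,\ldots,0,1,\ldots,1)\in\R^M$ have $j$ zeros, for $0\leq j\leq M$. We define the \emph{cells}
\begin{equation}
I_j=\{x\in\Omega:\bb h(x)=\bb s_j\}.
\end{equation}
With $t_0=a$ and $t_{M+1}=b$, the cell $I_j$ contains $]t_j,t_{j+1}[$. In addition, $I_0$ contains $[a,t_1[$ and $o_N$, while $I_M$ contains $]t_M,b]$ and $o_1,\ldots,o_{N-1}$. At the nodes,
\begin{equation}\label{eq:node}
\bb h(t_m)=\omega\bb s_{m-1}+(1-\omega)\bb s_m.
\end{equation}
Thus, $t_m$ lies in $I_{m-1}$ if $\omega=1$, in $I_m$ if $\omega=0$, and in no cell otherwise.

A \emph{side} is a pair $(m,j)$ such that $1\leq m\leq M$, $j\in\{m-1,m\}$, and $t_j<t_{j+1}$. There are at most $2M$ sides. Each of them carries a one-sided limit of $\Phi$, namely $\bb e_{m,j}=(\bb s_j,\bb v(t_m))$.

\begin{Proposition}\label{prop:closed}
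Every $\bb e_{m,j}$ belongs to $\overline\Ub$. The set $\Ub$ is closed if and only if $\bb e_{m,j}\in\Ub$ for every side $(m,j)$.
\end{Proposition}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:closed}}]
On $]t_j,t_{j+1}[$ we have $\Phi=(\bb s_j,\bb v)$, and these intervals cover all but finitely many points of $\Omega$. The map $\Phi$ is continuous at an endpoint of $\K$ that is not a node. Hence, the compact set $\overline{\Phi(\Omega)}$ is the union of $\Phi(\Omega)$ and the vectors $\bb e_{m,j}$. In finite dimension, the convex hull of a compact set is compact. It follows from \eqref{eq:U} that $\overline\Ub=\co(\pm\overline{\Phi(\Omega)})$, which gives both claims.
\end{proof}

A point missing from $\Ub$ produces unsolvable data, through the usual optimality condition of regularized least squares. In view of Section \ref{sec:measure}, we state this for a general operator.

\begin{Proposition}\label{prop:bad}
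Let $\A$ be a bounded linear operator from $\M_N(\K)$ to a real Hilbert space $H$, and let $\Ub$ be the image of the closed unit ball. Suppose that $\bb e\in\overline\Ub\setminus\Ub$ and $\bb p\in H$ satisfy $\langle\bb p,\bb z\rangle\leq1=\langle\bb p,\bb e\rangle$ for all $\bb z\in\Ub$. If $s,\lambda>0$ and $\bb y=s\bb e+\frac\lambda2\bb p$, then $f\mapsto\norm{\bb y-\A f}_H^2+\lambda\norm f$ has no minimizer.
\end{Proposition}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:bad}}]
The functional is equal to
\begin{equation}
\norm{s\bb e-\A f}_H^2+\lambda\big(\norm f-\langle\bb p,\A f\rangle\big)+\lambda s+\tfrac{\lambda^2}{4}\norm{\bb p}_H^2.
\end{equation}
The first two terms are nonnegative. Both tend to zero along a sequence with $\norm{f_n}\leq s$ and $\A f_n\to s\bb e$. Both must therefore vanish at a minimizer $f$. This gives $\A f=s\bb e$ and $\norm f=s$, which contradicts $\bb e\notin\Ub$.
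\end{proof}

\section{Balanced Measurements}
We now express the condition $\bb e_{m,j}\in\Ub$ in terms of $\bb v$. The last cell plays a special role because $\bb s_M=\bb0$: a knot in it is invisible to the samples, and so it can be replaced by any combination of knots that is also invisible.

Let $\mathcal E$ be the family of the following measures on $\Omega$:
\begin{itemize}
\item[1.] $\delta_x$, with $x\in I_M$;
\item[2.] $\delta_x-\delta_{x'}$, with $x\neq x'$ in the same cell $I_j$, $j<M$;
\item[3.] only if $0<\omega<1$, and with $\beta=(\omega-1)/\omega$, the chains
\begin{equation}\label{eq:chain}
\delta_x-\frac1\omega\sum_{l=i+1}^{k}\beta^{\,l-i-1}\delta_{t_l}-\beta^{\,k-i}\delta_{x'},\qquad 0\leq i<k\leq M,\quad x\in I_i,\quad x'\in I_k,
\end{equation}
where $x'$ and the last term are omitted if $k=M$.
\end{itemize}
Every $\eta\in\mathcal E$ satisfies $\int\bb h\dd\eta=\bb0$. For the chains, the sum telescopes because \eqref{eq:node} reads $\bb h(t_l)/\omega=\bb s_{l-1}-\beta\bb s_l$. We set
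\begin{equation}
Z_j=\co\bb v(I_j)\quad(0\leq j<M),\qquad
Z_M=\co\Big\{\pm\frac1{\norm\eta_\M}\int\bb v\dd\eta:\ \eta\in\mathcal E\Big\}.
\end{equation}

\begin{Definition}\label{def:bal}
The measurement operator $\A$ is balanced if $\bb v(t_m)\in Z_j$ for every side $(m,j)$.
\end{Definition}

Since $Z_j\supset\co\bb v(I_j)$ for all $j$, the inclusion holds automatically when $t_m\in I_j$. The set $Z_M$ is needed only if $t_M<b$.

\begin{Proposition}\label{prop:slice}
Let $j<M$, or let $j=M$ and $t_M<b$. For $\bb w\in\R^{\tilde M}$, one has $(\bb s_j,\bb w)\in\Ub$ if and only if $\bb w\in Z_j$. Consequently, $\Ub$ is closed if and only if $\A$ is balanced.
\end{Proposition}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:slice}}]
If $\bb w\in Z_j$, then $(\bb s_j,\bb w)\in\Ub$ by the definitions. For the converse, let $d_0(x),\ldots,d_{M-1}(x)$ be the coordinates of $\bb h(x)$ in the basis $\bb s_0,\ldots,\bb s_{M-1}$. By \eqref{eq:node},
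\begin{equation}\label{eq:d}
d_j=1\ \text{on }I_j,\qquad d_j(t_{j+1})=\omega,\qquad d_j(t_j)=1-\omega\ \text{ if }j\geq1,
\end{equation}
and $d_j=0$ elsewhere. In particular, $0\leq d_j\leq1$ and $\{d_j=1\}=I_j$. Let $(\bb s_j,\bb w)=\int\Phi\dd\mu$ with $\norm\mu_\M\leq1$. By \eqref{eq:U}, we may assume that $\mu$ is carried by a finite set $F$.

If $j<M$, then $\int d_j\dd\mu=1$. This forces $\mu$ to be a probability measure on $I_j$, so that $\bb w\in Z_j$.

If $j=M$, we add $b\in I_M$ to $F$. The measures on $F$ of norm at most one that annihilate $\bb h$ then form a symmetric polytope $P\neq\{0\}$, and $\mu\in P$. It suffices to show that each vertex $\zeta$ of $P$, necessarily of norm one, is proportional to an element of $\mathcal E$. Suppose that $\eta$ is carried by $\supp\zeta$ and annihilates $\bb h$, and put $\eta'=\eta-(\int\operatorname{sign}\zeta\dd\eta)\zeta$. Then $\zeta\pm s\eta'\in P$ for small $s$, so that $\eta'=0$. We therefore only need to find $\eta\in\mathcal E$ with $\supp\eta\subset\supp\zeta$.

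This is immediate if $\supp\zeta$ meets $I_M$ or has two points in one cell. Otherwise, let $i<M$ be the least index such that $d_i$ is not identically zero on $\supp\zeta$. Since $\int d_i\dd\zeta=0$, the function $d_i$ is nonzero at two or more points of $\supp\zeta$. At most one of them lies in $I_i$, so \eqref{eq:d} implies that $0<\omega<1$. If $i\geq1$, the minimality of $i$ excludes $t_i$ from $\supp\zeta$. Hence, $\supp\zeta$ contains a point of $I_i$ and the node $t_{i+1}$. Next, whenever $t_k\in\supp\zeta$ with $1\leq k<M$, the equation $\int d_k\dd\zeta=0$ shows that $\supp\zeta$ contains a point of $I_k$ or the node $t_{k+1}$. By iteration, $\supp\zeta$ contains the support of a chain \eqref{eq:chain}.

The last assertion follows from Proposition \ref{prop:closed}.
\end{proof}

\section{Resolution of the Optimization Problems}
\subsection{Definitions and Assumptions}
We keep the nodes, the weight $\omega$, and the $\w$-continuous functionals $\bm\nu$ of Section 3. With $\J(f)=E(\A f)+\lambda\norm f$ and $\lambda>0$, we set
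\begin{equation}
\J^\star(\mathrm X)=\inf_{f\in\M_N(\mathrm X)}\J(f),\qquad\V(\mathrm X)=\underset{f\in\M_N(\mathrm X)}{\operatorname{argmin}}\ \J(f).
\end{equation}
The data are absorbed in $E$. The \emph{least-squares problem} with data $\bb y\in\R^{M+\tilde M}$ is the case $E(\bb z)=|\bb y-\bb z|^2$. Following \cite{GU}, we define
\begin{equation}
\K_\epsilon=\K\setminus\bigcup_{m=1}^M\big(]t_m-\epsilon,t_m[\,\cup\,]t_m,t_m+\epsilon[\big),
\end{equation}
and we put $\Omega_\epsilon=\K_\epsilon\sqcup\{o_1,\ldots,o_N\}$. These compact sets increase to $\Omega$ as $\epsilon\downarrow0$.
\begin{itemize}
\item[]\hspace{-0.5cm}\emph{Assumption 1} The function $E:\R^{M+\tilde M}\to[0,\infty]$ is lower-semicontinuous and is finite at some point of $Y$.
\item[]\hspace{-0.5cm}\emph{Assumption 2} We take $0<\epsilon\leq\epsilon_0$. Here, $2\epsilon_0$ is smaller than the length of every nonempty interval $]t_j,t_{j+1}[$, and $\Phi(\Omega_{\epsilon_0})$ spans $Y$.
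\end{itemize}
A function $E$ that is merely bounded below is covered after the addition of a constant. Assumption 2 holds for every sufficiently small $\epsilon_0$. Nothing is assumed about the support of $\bm\nu$.

\subsection{Existence and Structure of Solutions}\label{sec:exist}
Our main result is proved in \ref{app:main}.

\begin{Theorem}\label{th:main}
Let $N\geq1$. The following statements are equivalent.
\begin{itemize}
\item[1.] The operator $\A$ is balanced.
\item[2.] The set $\V(\K)$ is nonempty for every $\lambda>0$ and every $E$ that satisfies Assumption 1.
\item[3.] For some $\lambda>0$, the least-squares problem has a solution for every $\bb y$.
\end{itemize}
Next, let $\A$ be balanced or not, and fix $E$ and $\lambda$. Under Assumptions 1 and 2,
\begin{equation}\label{eq:finite}
\V(\K)\neq\emptyset\quad\Longleftrightarrow\quad\J^\star(\K_{\epsilon_1})=\J^\star(\K)\ \text{ for some }\epsilon_1\in\,]0,\epsilon_0].
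\end{equation}
In that case, $\V(\K)$ contains an $r$-sparse spline, where $r=\operatorname{rank}\A\leq M+\tilde M$, and
\begin{equation}\label{eq:closure}
\V(\K)=\overline{\bigcup_{0<\epsilon\leq\epsilon_1}\V(\K_\epsilon)}^{\,\norm{\cdot}}.
\end{equation}
If $E$ is also convex, then the extreme points of $\V(\K_\epsilon)$, of $\V(\K)$, and of the $\w$ closure of $\V(\K)$ are $r$-sparse splines.
\end{Theorem}

To recover the setting of \cite[Theorem 3]{GU}, let $N=1$ and let the support of $\bm\nu$ avoid the nodes. Then $\bb v(x)-\bb v(x')=\langle\bm\nu,\one_{[x,x'[}\rangle=\bb0$ for $x<x'$ near a node. Thus, $\bb v$ is constant there and $\A$ is balanced. The operator is also balanced when $\tilde M=0$, for every $N$. In both cases, Theorem \ref{th:kappa} below shows that $\epsilon_1$ can be chosen independently of the data.

The assertion in \cite{GU} that $\V(\K)$ is not $\w$-closed when $\tilde M=0$ has no counterpart in Theorem \ref{th:main}, because it depends on the data. For least squares with $\bb y=\bb0$, one has $\V(\K)=\{0\}$.

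As a first illustration, take $N=M=1$, $\K=[0,1]$, $\omega=1$, $t_1=t\in[0,1[$, and
\begin{equation}\label{eq:example}
\J(f)=\big(y_1-f^+(t)\big)^2+\Big(y_2-\int_0^1f\Big)^2+\lambda\norm f.
\end{equation}
The supports overlap for every $t$, and the counterexample of \cite[Proposition 7]{GU} has $t=0$. Here, $v(x)=1-x$, $v(o_1)=1$, $I_0=\{o_1\}\cup[0,t]$, and $I_1=\,]t,1]$. Only the side $(1,1)$ needs to be tested, and
\begin{equation}
Z_1=\,]t-1,1-t[\ \cup\ [-t/2,t/2].
\end{equation}
The condition $1-t\in Z_1$ shows that \eqref{eq:example} has a minimizer for all data \emph{if and only if $t\geq2/3$}.

\subsection{Approximation of the Optimal Value}\label{sec:approx}
When no solution exists, \eqref{eq:finite} shows that every restricted problem has a positive error. To measure it, define the norm $\gamma_\epsilon(\bb z)=\inf\{\norm f:f\in\M_N(\K_\epsilon),\ \A f=\bb z\}$ on $Y$, together with
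\begin{equation}
\kappa(\epsilon)=\sup_{x\in\Omega}\gamma_\epsilon(\Phi(x)),\qquad
\osc(\epsilon)=\max_{1\leq m\leq M}\ \max_{x\in\K,\,|x-t_m|\leq\epsilon}|\bb v(x)-\bb v(t_m)|.
\end{equation}
Let $L$ be such that $\gamma_{\epsilon_0}\leq L|\cdot|$ on $Y$. None of these quantities depends on $E$ or $\lambda$. The next theorem is proved in \ref{app:kappa}.

\begin{Theorem}\label{th:kappa}
Under Assumptions 1 and 2,
\begin{equation}\label{eq:kappa}
\J^\star(\K)\leq\J^\star(\K_\epsilon)\leq\kappa(\epsilon)\J^\star(\K)
\qquad\text{and}\qquad 1\leq\kappa(\epsilon)\leq1+2L\osc(\epsilon).
\end{equation}
For every $\A$ and $\epsilon$, the factor $\kappa(\epsilon)$ is the smallest one that is valid for all least-squares problems and all $\lambda>0$.
\end{Theorem}

In particular, a given $\epsilon$ is exact for all $E$ and $\lambda$ if and only if $\kappa(\epsilon)=1$. If $\bb v$ is Lipschitz near the nodes, then the relative error is $O(\epsilon)$, uniformly in $E$ and $\lambda$.

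The order $\osc(\epsilon)$ cannot be improved. In \eqref{eq:example} with $t=0$, replace $\int_0^1f$ by $\int_0^1wf$, where $w>0$ is integrable. Then $v(x)=\int_x^1w$ and $\gamma_\epsilon((0,z))=|z|/v(\epsilon)$, which gives $\kappa(\epsilon)=1+\osc(\epsilon)/v(\epsilon)$.

\subsection{Classes of Measurements}
In this subsection, $\tilde M\geq1$. We call $\A$ \emph{stably unsolvable} if, for every $\lambda>0$, the least-squares problem has no solution for all $\bb y$ in some nonempty open set. For such data, a small perturbation does not restore existence.

\begin{Proposition}\label{prop:open}
Suppose that there are a side $(m,j)$ with $j<M$ and a vector $\bb q\in\R^{\tilde M}$ such that
\begin{equation}\label{eq:cone}
\forall x\in I_j:\quad\langle\bb q,\bb v(t_m)-\bb v(x)\rangle\geq|\bb v(t_m)-\bb v(x)|>0.
\end{equation}
Then $\A$ is stably unsolvable.
\end{Proposition}
\begin{proof}[\textbf{Proof of Proposition \ref{prop:open}}]
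Let $\bb e=\bb e_{m,j}$. Choose $\bm\ell\in\R^M$ with $\langle\bm\ell,\bb h\rangle=d_j$, and let $\bb p_0=(R\bm\ell,\bb q)$. We claim that, for $R$ large enough,
\begin{equation}
\forall\bb z\in\pm\Phi(\Omega):\quad\langle\bb p_0,\bb e-\bb z\rangle\geq|\bb e-\bb z|>0.
\end{equation}
For $\bb z\in\Phi(I_j)$, this is \eqref{eq:cone}. For the other $\bb z$, \eqref{eq:d} shows that $\langle(\bm\ell,\bb0),\bb e-\bb z\rangle$ is bounded below by a positive constant. The claim follows because $\Phi$ is bounded.

If $|\bb p-\bb p_0|<1$, then $\langle\bb p,\bb z\rangle<\langle\bb p,\bb e\rangle$ on $\pm\Phi(\Omega)$ and, by \eqref{eq:U}, on $\Ub$. Hence, $\bb e\in\overline\Ub\setminus\Ub$ and $\langle\bb p,\bb e\rangle>0$. After normalization, Proposition \ref{prop:bad} applies to all $\bb p$ in a nonempty, relatively open subset of the hyperplane $\Pi=\{\bb p:\langle\bb p,\bb e\rangle=1\}$. The map $(s,\bb p)\mapsto s\bb e+\frac\lambda2\bb p$ is an affine bijection from $\R\times\Pi$ onto $\R^{M+\tilde M}$, so the resulting data form an open set.
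\end{proof}

For two common classes of measurements, this gives a complete alternative.

\begin{Corollary}\label{cor:monotone}
In each of the following cases, $\A$ is balanced if the stated condition holds, and is stably unsolvable otherwise.
\begin{itemize}
\item[1.] \emph{Nonnegative integrals.} Let $N=1$, $t_M=b$, and $\langle\nu_k,f\rangle=\int_\K w_kf$ with $0\leq w_k\in L_1(\K)$. The condition is that all the $w_k$ vanish almost everywhere on a right neighborhood of each node $t_m<b$ if $\omega>0$, and on a left neighborhood of each node $t_m>a$ if $\omega<1$.
\item[2.] \emph{Hermite--Birkhoff data.} Let $N\geq2$, $M\geq2$, $t_1>a$, and $\langle\nu_k,f\rangle=f^{(n_k)}(\tau_k)$ with $0\leq n_k\leq N-2$ and $\tau_k\in\K$. With $\tau=\max_k\tau_k$, the condition is that $\tau<t_1$ if $\omega<1$, and that $\tau\leq t_1$ if $\omega=1$.
\end{itemize}
\end{Corollary}
\begin{proof}[\textbf{Proof of Corollary \ref{cor:monotone}}]
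On $\K$, the kernels are $v_k(x)=\int_x^bw_k$ and $v_k(x)=(\tau_k-x)_+^{N-1-n_k}/(N-1-n_k)!$, respectively. They are nonincreasing, and $\bb v(o_N)=\bb v(a)$. Consider a side $(m,j)$ with $j<M$. If $\bb v(t_m)\in\bb v(I_j)$, then the inclusion of Definition \ref{def:bal} holds. If not, then \eqref{eq:cone} holds, with $\bb q=(1,\ldots,1)$ when $j=m$ and with $\bb q=-(1,\ldots,1)$ when $j=m-1$.

In Item 1, all sides have $j<M$. Moreover, $\bb v(t_m)\in\bb v(I_j)$ means that $t_m\in I_j$ or that $\bb v$ is constant on the corresponding one-sided neighborhood of $t_m$. This is the stated condition.

In Item 2, assume first that $\tau\leq t_1$. Then $\bb v=\bb0$ on $[t_1,b]$, which settles all sides with $j\geq1$. For the side $(1,0)$, one has $\bb0\in\bb v(I_0)$ exactly when $\tau<t_1$ or $\omega=1$. Assume now that $\tau>t_1$. Then $t_1$ is the only point of $\K\cup\{o_N\}$ at which $\bb v$ takes the value $\bb v(t_1)$. Since $t_1$ cannot belong to both $I_0$ and $I_1$, one of the sides $(1,0)$ and $(1,1)$ satisfies \eqref{eq:cone}.
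\end{proof}

By Item 1, a one-sided form of the support hypothesis of \cite{GU} is necessary for nonnegative integrals when $t_M=b$. By Item 2, that hypothesis is not sufficient when $N\geq2$. Oscillating kernels behave very differently.

\begin{Corollary}\label{cor:generic}
Fix $N$, $\omega$, and the nodes. There is a dense open set $\mathcal O\subset\C(\Omega)^{\tilde M}$ of kernels for which $\A$ is balanced and $\kappa(\epsilon)=1$ for all small $\epsilon$. If $\bb v|_\K$ has the increments of a standard Brownian motion in $\R^{\tilde M}$, as for $N=1$ and independent white noises $\nu_k$, then $\bb v\in\mathcal O$ almost surely.
\end{Corollary}
\begin{proof}[\textbf{Proof of Corollary \ref{cor:generic}}]
Let $\mathcal O$ be the set of $\bb v$ such that, for every side $(m,j)$, there is a finite set $F\subset\,]t_j,t_{j+1}[$ with $\bb v(t_m)\in\operatorname{int}\co\bb v(F)$. This inclusion reads
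\begin{equation}
\min_{|\bb u|=1}\ \max_{x\in F}\ \langle\bb u,\bb v(x)-\bb v(t_m)\rangle>0,
\end{equation}
so $\mathcal O$ is open. It is also dense: on short disjoint intervals next to the nodes, one can modify $\bb v$ so that it visits the vertices of a small simplex centered at $\bb v(t_m)$.

Kernels in $\mathcal O$ are balanced by definition. For small $\epsilon$, one has $F\subset\K_\epsilon$, and $\Phi(x)\in\co\Phi(F)$ for all $x\in\,]t_j,t_{j+1}[$ with $|x-t_m|<\epsilon$. Hence, $\kappa(\epsilon)=1$.

The last claim follows from a classical zero-one argument. For a Brownian motion $W$ that starts at $\bb0$, let $B_\sigma$ be the event that $\bb0\in\operatorname{int}\co W(F)$ for some finite $F\subset\,]0,\sigma[$. Its probability is positive, since the values of $W$ at $\tilde M+1$ distinct positive times have a positive joint density. By scaling, this probability does not depend on $\sigma$. The events decrease as $\sigma\downarrow0$, so Blumenthal's law shows that it is equal to one. We apply this to $s\mapsto\bb v(t_m\pm s)-\bb v(t_m)$ for each side.
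\end{proof}

In comparison, the kernels that are constant near the nodes form a countable union of proper closed subspaces of $\C(\Omega)^{\tilde M}$, which is a meager set.

\section{Infinitely Many Samples}\label{sec:measure}
Let $\rho$ be a finite positive Borel measure on $\K$. For $y\in L_2(\rho)$ and $\tilde{\bb y}\in\R^{\tilde M}$, consider
\begin{equation}\label{eq:Jrho}
\J_\rho(f)=\int_\K|y(t)-S_tf|^2\dd\rho(t)+|\tilde{\bb y}-\langle\bm\nu,f\rangle|^2+\lambda\norm f.
\end{equation}
We now regard $\bb h(x)$ as the element $t\mapsto h_t(x)$ of $L_2(\rho)$. A side is a pair $(t,F)$, where $t$ is an atom of $\rho$ and where either $F=[t,b]$ with $t>a$, or $F=\,]t,b]$ with $t<b$. Its cell is the possibly empty set
\begin{equation}
I_F=\{x\in\Omega:\ \bb h(x)=\one_F\text{ in }L_2(\rho)\}.
\end{equation}
The following theorem is proved in \ref{app:measure}.

\begin{Theorem}\label{th:measure}
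Let $N\geq1$ and $\lambda>0$, and assume that $\rho(]t,b])>0$ for every atom $t<b$. Then \eqref{eq:Jrho} has a minimizer in $\M_N(\K)$ for all $(y,\tilde{\bb y})$ if and only if
\begin{equation}\label{eq:balrho}
\bb v(t)\in\co\bb v(I_F)\qquad\text{for every side }(t,F).
\end{equation}
\end{Theorem}

The assumption on $\rho$ holds whenever $b\in\supp\rho$. It only excludes the analog of the side $(M,M)$, which we do not treat for general $\rho$.

For $\tilde M=0$, condition \eqref{eq:balrho} states that no cell $I_F$ is empty. By \eqref{eq:h}, this means that $\rho$ vanishes on an open interval immediately to the right of each atom $t<b$ if $\omega>0$, and immediately to the left of each atom $t>a$ if $\omega<1$. In particular, if $\rho$ is the Lebesgue measure plus an interior atom, as in the setting of \cite{Brezis}, then no choice of $\omega$ gives existence for all data.

\appendix
\section{Proofs}
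\subsection{Proofs of Section \ref{sec:exist}}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\hfill\\
\textbf{Step 1.} We prove the equivalence of Items 1 to 3. Suppose that $\A$ is balanced. By Proposition \ref{prop:slice} and \eqref{eq:gamma}, $\Ub=\{\gamma\leq1\}$, so the infimum that defines $\gamma$ is always attained. On $Y$, the function $E+\lambda\gamma$ is lower-semicontinuous, coercive, and not identically infinite. Let $\bb z^\star$ minimize it, and choose $f^\star$ with $\A f^\star=\bb z^\star$ and $\norm{f^\star}=\gamma(\bb z^\star)$. For every $f$,
\begin{equation}
\J(f)\geq E(\A f)+\lambda\gamma(\A f)\geq\J(f^\star).
\end{equation}
This proves Item 2, which contains Item 3.

If $\A$ is not balanced, then there is some $\bb e\in\overline\Ub\setminus\Ub$, and $\gamma(\bb e)=1$ by \eqref{eq:gamma}. The Hahn--Banach theorem provides $\bb p\in Y$ with $\langle\bb p,\bb e\rangle=1$ and $\langle\bb p,\cdot\rangle\leq\gamma$ on $Y$. By Proposition \ref{prop:bad}, Item 3 fails for every $\lambda$.
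\hfill\\
\textbf{Step 2.} From here on, $\A$ is arbitrary and $E$ and $\lambda$ are fixed. We check that the restricted problems are solvable. Every node is isolated in $\Omega_\epsilon$. Hence, $\Phi$ is continuous on $\Omega_\epsilon$, and $\A$ is $\w$-continuous on the $\w$-closed subspace $\M(\Omega_\epsilon)$. On this subspace, $\J$ is $\w$-lower-semicontinuous and has bounded sublevel sets. It is not identically infinite, since $\A$ maps the subspace onto $Y$. Therefore, $\V(\K_\epsilon)$ is nonempty and $\w$-compact. The implication from right to left in \eqref{eq:finite} follows.
\hfill\\
\textbf{Step 3.} We establish sparsity. Let $\mu$ minimize $\J$ over $\M(X)$, where $X$ is $\Omega$ or $\Omega_\epsilon$, and suppose that its support has more than $r$ points. There are then disjoint Borel sets $X_0,\ldots,X_r$ of positive $|\mu|$-measure. The vectors $\A(\one_{X_i}\mu)\in Y$ are linearly dependent. Thus, there is $\varphi=\sum_i\alpha_i\one_{X_i}$ with $\A(\varphi\mu)=\bb0$ and $\max_i\alpha_i=\max_i|\alpha_i|=1$. Since $1\pm\varphi\geq0$,
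\begin{equation}
\J\big((1\pm\varphi)\mu\big)=\J(\mu)\pm\lambda\int\varphi\dd|\mu|.
\end{equation}
As $\J(\mu)$ is finite and minimal, the integral vanishes. Hence, $(1\pm\varphi)\mu$ are distinct minimizers with midpoint $\mu$. This proves the claims on the extreme points of $\V(\K)$ and $\V(\K_\epsilon)$.

Now let $f\in\V(\K)$. By \eqref{eq:U}, some finitely supported measure has the same measurements as $f$ and no larger norm, so it is also a minimizer. Among the finitely supported minimizers, take $\mu$ with the fewest atoms. It has at most $r$ of them, since otherwise $(1-\varphi)\mu$ would have fewer. Its support lies in $\Omega_{\epsilon_1}$ for some $\epsilon_1\in\,]0,\epsilon_0]$. This completes the proof of \eqref{eq:finite} and provides an $r$-sparse solution.
\hfill\\
\textbf{Step 4.} We show that every $\mu\in\M(\Omega)$ admits, for all small $\epsilon$, approximations $\mu_\epsilon\in\M(\Omega_\epsilon)$ such that
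\begin{equation}\label{eq:cutoff}
\A\mu_\epsilon=\A\mu,\qquad\norm{\mu_\epsilon}_\M=\norm\mu_\M,\qquad\lim_{\epsilon\to0}\norm{\mu_\epsilon-\mu}_\M=0.
\end{equation}
We truncate $\mu$ and then correct finitely many moments, a familiar device in moment problems. For bounded Borel functions $\varphi$ on $\Omega$, let
\begin{equation}
T\varphi=\Big(\int\varphi\,\Phi\dd\mu,\ \int\varphi\dd|\mu|\Big)\in\R^{M+\tilde M+1}.
\end{equation}
The images under $T$ of the functions that vanish outside $\Omega_\epsilon$ form linear subspaces, which increase as $\epsilon\downarrow0$. They are therefore equal to a fixed subspace $W$ for all $\epsilon\leq\epsilon'$, for some $\epsilon'>0$. By dominated convergence, $T(\varphi\one_{\Omega_\epsilon})\to T\varphi$, so $W$ is the whole range of $T$.

By choosing preimages of a basis of $W$, we obtain a linear right inverse $Q$ of $T$ whose values are bounded Borel functions that vanish outside $\Omega_{\epsilon'}$. Put $\varphi_\epsilon=QT\one_{\Omega\setminus\Omega_\epsilon}$. Since $|\mu|(\Omega\setminus\Omega_\epsilon)\to0$ and $W$ is finite-dimensional, $\sup|\varphi_\epsilon|\to0$. When $\epsilon\leq\epsilon'$ and $\sup|\varphi_\epsilon|\leq1$, the function $\chi_\epsilon=\one_{\Omega_\epsilon}+\varphi_\epsilon$ is nonnegative, vanishes outside $\Omega_\epsilon$, and satisfies $T\chi_\epsilon=T\one_\Omega$. The measure $\mu_\epsilon=\chi_\epsilon\mu$ then has all three properties in \eqref{eq:cutoff}.
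\hfill\\
\textbf{Step 5.} We prove \eqref{eq:closure}. Let $\epsilon_1$ be as in \eqref{eq:finite}. For $\epsilon\leq\epsilon_1$, monotonicity gives $\J^\star(\K_\epsilon)=\J^\star(\K)$, so that $\V(\K_\epsilon)=\V(\K)\cap\M_N(\K_\epsilon)$. The set $\V(\K)$ is closed in norm, because $\J$ is lower-semicontinuous in norm. This gives one inclusion. Conversely, if $\mu\in\V(\K)$, then the measures in \eqref{eq:cutoff} belong to $\V(\K_\epsilon)$ and converge to $\mu$ in norm.
\hfill\\
\textbf{Step 6.} Let $E$ be convex. We treat the $\w$ closure $\mathcal W$ of $\V(\K)$ by the argument of \cite{GU}. This set is convex and is bounded in norm by $R=\J^\star(\K)/\lambda$, so it is $\w$-compact. By \eqref{eq:closure} and the Krein--Milman theorem, it is the $\w$-closed convex hull of
\begin{equation}
\mathcal X=\bigcup_{0<\epsilon\leq\epsilon_1}\operatorname{ext}\V(\K_\epsilon).
\end{equation}
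Milman's theorem \cite[Theorem 3.25]{Rudin} places the extreme points of $\mathcal W$ in the $\w$ closure of $\mathcal X$. By Step 3, $\mathcal X$ is contained in the set of $r$-sparse splines of norm at most $R$. The latter is $\w$-compact, as a continuous image of $\Omega^r\times\{\bm\alpha\in\R^r:\norm{\bm\alpha}_1\leq R\}$. It therefore contains the extreme points of $\mathcal W$.
\end{proof}

\subsection{Proofs of Section \ref{sec:approx}}\label{app:kappa}

\begin{proof}[\textbf{Proof of Theorem \ref{th:kappa}}]
\hfill\\
\textbf{Step 1.} We bound $\kappa(\epsilon)$. Note that $\gamma\leq\gamma_\epsilon\leq\gamma_{\epsilon_0}\leq L|\cdot|$ on $Y$. If $x\in\Omega_\epsilon$, then $\gamma_\epsilon(\Phi(x))\leq1$. Otherwise, $x$ lies strictly between a node $t_m$ and a point $x'=t_m\pm\epsilon\in\K_\epsilon$, and $\bb h(x)=\bb h(x')$. Hence,
\begin{equation}
\gamma_\epsilon(\Phi(x))\leq\gamma_\epsilon(\Phi(x'))+L|\bb v(x)-\bb v(x')|\leq1+2L\osc(\epsilon).
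\end{equation}
By \eqref{eq:U}, $\gamma_\epsilon(\A f)\leq\kappa(\epsilon)\norm f$ for every $f$. Thus, $\gamma\leq\gamma_\epsilon\leq\kappa(\epsilon)\gamma$. Since $Y\neq\{\bb0\}$, this also gives $\kappa(\epsilon)\geq1$.
\hfill\\
\textbf{Step 2.} We compare the optimal values. They satisfy $\J^\star(\K)=\inf_Y(E+\lambda\gamma)$ and $\J^\star(\K_\epsilon)=\inf_Y(E+\lambda\gamma_\epsilon)$. Because $E\geq0$, Step 1 yields \eqref{eq:kappa}.
\hfill\\
\textbf{Step 3.} We prove optimality. Let $\kappa'\geq0$ be a factor that is valid for all least-squares problems and all $\lambda$. Fix $x\in\Omega$ and take $\bb y=\Phi(x)$. Then $\J^\star(\K)\leq\J(\psi_x)=\lambda$, and therefore
\begin{align}
\kappa'\lambda\geq\J^\star(\K_\epsilon)&\geq\inf_{\bb z\in Y}\big(|\bb y-\bb z|^2+\lambda\gamma_\epsilon(\bb y)-\lambda L|\bb y-\bb z|\big)\nonumber\\
&\geq\lambda\gamma_\epsilon(\Phi(x))-\tfrac14\lambda^2L^2.
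\end{align}
We divide by $\lambda$, let $\lambda\downarrow0$, and take the supremum over $x$ to obtain $\kappa'\geq\kappa(\epsilon)$.
\end{proof}

\subsection{Proofs of Section \ref{sec:measure}}\label{app:measure}

\begin{proof}[\textbf{Proof of Theorem \ref{th:measure}}]
Let $H=L_2(\rho)\times\R^{\tilde M}$, let $\Phi=(\bb h,\bb v):\Omega\to H$, and let $\A f=(t\mapsto S_tf,\langle\bm\nu,f\rangle)$. The operator $\A$ is bounded. By Fubini's theorem, $\langle\bb p,\A f\rangle=\int\langle\bb p,\Phi\rangle\dd\mu_f$ for all $\bb p\in H$.

By dominated convergence, $\Phi$ has the left limit $(\one_{[t,b]},\bb v(t))$ at each $t\in\,]a,b]$ and the right limit $(\one_{]t,b]},\bb v(t))$ at each $t\in[a,b[$. It is thus continuous except at the atoms of $\rho$. There, its one-sided limits are the countably many vectors $\bb e_{t,F}=(\one_F,\bb v(t))\in\overline\Ub$.
\hfill\\
\textbf{Necessity.} Fix a side $(t,F)$. By hypothesis, $\rho(F)>0$. The vector $\bb p=(\one_F/\rho(F),\bb0)$ satisfies $0\leq\langle\bb p,\Phi\rangle\leq1$ and $\langle\bb p,\bb e_{t,F}\rangle=1$. If a minimizer exists for all data, then Proposition \ref{prop:bad} implies that $\bb e_{t,F}=\A\mu$ for some $\mu$ with $\norm\mu_\M\leq1$. Since $\int\langle\bb p,\Phi\rangle\dd\mu=1$, the measure $\mu$ is a probability measure. Because $0\leq\bb h(x)\leq1$,
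\begin{equation}
\int_\Omega\norm{\bb h(x)-\one_F}_{L_1(\rho)}\dd\mu(x)=\int_\Omega\big\langle\bb h(x)-\one_F,\ \one_{\K\setminus F}-\one_F\big\rangle_{L_2(\rho)}\dd\mu(x)=0.
\end{equation}
Hence, $\mu$ is concentrated on $I_F$. As $\bb v(t)=\int\bb v\dd\mu$, Proposition \ref{prop:richter} gives \eqref{eq:balrho}.
\hfill\\
\textbf{Sufficiency.} By \eqref{eq:balrho}, each side has a probability measure $\eta_{t,F}$ with $\A\eta_{t,F}=\bb e_{t,F}$. Let $G=\{(x,\Phi(x)):x\in\Omega\}\subset\Omega\times H$. Every sequence in $\Omega$ has a subsequence that is either constant or strictly monotone in $\K$. It follows that $\overline G$ is compact, and that $\overline G\setminus G$ is an at most countable set of points of the form $(t,\bb e_{t,F})$.

Let $(\mu_n)$ be a minimizing sequence for $\J_\rho$; it is bounded. Push it forward to $\overline G$ by the Borel map $x\mapsto(x,\Phi(x))$. Along a subsequence, these measures converge $\w$ to some $\pi\in\M(\overline G)$, with $\norm\pi_\M\leq\liminf_n\norm{\mu_n}_\M$. Let $\mu'$ be the image of $\pi|_G$ under the projection onto $\Omega$, and set
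\begin{equation}
\mu=\mu'+\sum_{(t,\bb e_{t,F})\in\overline G\setminus G}\pi\big(\{(t,\bb e_{t,F})\}\big)\,\eta_{t,F}.
\end{equation}
The series converges in norm, and $\norm\mu_\M\leq\norm\pi_\M$. For every $\bb p\in H$,
\begin{equation}
\langle\bb p,\A\mu\rangle=\int_{\overline G}\langle\bb p,\bb z\rangle\dd\pi(x,\bb z)=\lim_{n\to\infty}\langle\bb p,\A\mu_n\rangle.
\end{equation}
The norm of $H$ is weakly lower-semicontinuous, so $\J_\rho(\mu)\leq\liminf_n\J_\rho(\mu_n)$. Therefore, $\mu$ is a minimizer.
\end{proof}

\end{document}
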